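# A THRESHOLD IN THE SUBSET SIZE FOR THE MINIMUM COVARIANCE DETERMINANT ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Limit laws are derived for the minimum covariance determinant (MCD) estimator in fixed dimension $k$ for subset sizes $s_n\gg(\log n)^3$ that need not be proportional to $n$. At elliptical densities whose generator has a continuous negative derivative, and with $s_n/n$ bounded away from 1, the classical central limit theorem for location holds if and only if $s_n/n^{4/(k+4)}\to\infty$. If this ratio has a finite positive limit, the limit law is not Gaussian. If it tends to 0, the location estimator is again asymptotically Gaussian, at a different rate, and the rescaled covariance estimator converges to a singular Wishart matrix. The last two results require only a well separated, nondegenerate mode. The case $s_n/n\to1$ is treated for those of the elliptical laws above that lie in a stable domain of attraction.

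**1. Introduction.** Let $X_1,\dots,X_n$ be a random sample from a distribution $\mathbb P$ with density $p$ on $\mathbb R^k$, where $k$ is fixed. For a set $S$ of $s=s_n$ indices put
$$m(S)=\frac1s\sum_{i\in S}X_i,\qquad \Sigma(S)=\frac1s\sum_{i\in S}(X_i-m(S))(X_i-m(S))^T .$$
The MCD estimator $(\hat m,\hat\Sigma)$ of Rousseeuw (1985) is the pair for which the determinant $|\Sigma(S)|$ is smallest. Its shape is $\hat V=\hat\Sigma/|\hat\Sigma|^{1/k}$.

Butler, Davies and Jhun (1993) took $s=[n\gamma]$ with $\gamma\in(0,1)$ fixed. In standardized coordinates their assumption is

(E) $p(x)=f(\|x\|^2)$, where $f$ has a continuous, strictly negative derivative on $[0,\infty)$.

Write $K(0,r)$ for the ball of radius $r$ about 0, define $r=r(\gamma)$ by $\mathbb P(K(0,r))=\gamma$, and let
$$M_j(r)=\int_{K(0,r)}\|x\|^jf(\|x\|^2)\,dx,\qquad J_j(r)=-\int_{K(0,r)}\|x\|^jf'(\|x\|^2)\,dx .$$
Their Theorem 4 states that
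$$\Big(\frac n{\kappa(\gamma)}\Big)^{1/2}\hat m\Rightarrow Z\sim N(0,I),\qquad \kappa(\gamma)=\frac{kM_2(r)}{4J_2(r)^2}. \tag{1.1}$$
Croux and Haesbroeck (1999) found the influence function of $\hat\Sigma$. Cator and Lopuhaä (2010, 2012) proved joint asymptotic normality of $(\hat m,\hat\Sigma)$ at general distributions, under uniqueness and nonsingularity conditions on the population problem, and dispensed with the differentiability of $f$. Paindaveine and Van Bever (2014) treated $\hat V$. In all of this work $\gamma$ is fixed.

Here $\gamma=s/n$ varies with $n$, subject throughout to
$$s/(\log n)^3\to\infty,\qquad s<n. \tag{1.2}$$
Nothing is claimed for smaller subsets. The behavior of the estimator is governed by
$$\rho_n=s/n^{4/(k+4)} .$$
We show that, under (E) and $\limsup\gamma<1$, statement (1.1) holds if and only if $\rho_n\to\infty$. If $\rho_n$ has a finite positive limit, then $n^{1/(k+4)}\hat m$ has a non-Gaussian limit. If $\rho_n\to0$, then for an explicit $\tau_n$ of order $(s\log(1/\rho_n))^{1/2}$,
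$$\Big(\tau_n^{1/2}\hat m,\ \frac{k+2}{k+4}\,\tau_n\hat\Sigma\Big)\Rightarrow(Z,W),\qquad W=\sum_{i=1}^{k-1}Z_iZ_i^T, \tag{1.3}$$
where $Z,Z_1,\dots,Z_{k-1}$ are independent $N(0,I)$ vectors. Up to scale, this is the law of the mean and covariance matrix of just $k$ Gaussian observations. For $k\ge2$ the chosen subset therefore collapses onto a random hyperplane, although under (E) the population solution is a ball for every $\gamma$.

The results for bounded $\rho_n$ do not need ellipticity. They hold under

(M) $p(x)=p(0)\{1-b\|x\|^2+o(\|x\|^2)\}$ as $x\to0$, with $b>0$, and $\sup_{\|x\|\ge\varepsilon}p(x)<p(0)$ for each $\varepsilon>0$.

Condition (E) implies (M) with $b=-f'(0)/f(0)$. By affine equivariance, (M) covers any well separated mode with a negative definite Hessian.

Two further results hold under (E). If $\gamma\to1$ and $\mathbb P$ is attracted to a stable law of index $\alpha$, then (1.1) holds exactly when $\alpha=2$ or $n-s\to\infty$. If $\gamma$ stays away from 0 and 1, then (1.1) holds for every local minimum of the determinant, with no moment condition. Butler, Davies and Jhun sketched the consistency of local minima for $k=1$ and noted that their argument needs second moments when $k\ge2$.

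For $\gamma\to0$ we compare $\hat m$ with a kernel estimator of the mode whose window shape is chosen by the data. Prescribed windows were studied by Chernoff (1964), Eddy (1980) and Romano (1988). Our threshold corresponds to the bandwidth $n^{-1/(k+4)}$, familiar as the order at which kernel estimators of second derivatives cease to be consistent. The proof of (1.3) adapts the change of measure that Siegmund and Yakir (2000) and Nardi, Siegmund and Yakir (2008) used for tail probabilities of maxima. The case $\gamma\to1$ is related to the theory of sums trimmed about a known center [Griffin and Pruitt (1987)].

Section 2 contains the tools and Section 3 treats consistency. Section 4 deals with $\rho_n\to\infty$ and Section 5 with bounded $\rho_n$. We call $\hat m$ *asymptotically normal* if some deterministic multiples of it converge in law to $Z$. Positive constants $c,C$ may change from line to line and do not depend on $n$.

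**2. The MCD problem on the space of ellipsoids.** Let $\Theta$ be the set of pairs $\theta=(m,V)$ with $m\in\mathbb R^k$ and $V$ positive definite, $|V|=1$. It has dimension $d=k(k+3)/2-1$. Put $o=(0,I)$, $B=K(0,1)$ and
$$q_\theta(x)=(x-m)^TV^{-1}(x-m),\qquad E_\theta=\{q_\theta\le1\},\qquad Q(\theta)=\|m\|^2+\frac{\operatorname{tr}V}{k+4}.$$
The sets $\{Q\le R^2\}$ are compact, $Q$ has its only minimum at $o$, and $\|x\|^2\le CQ(\theta)$ whenever $q_\theta(x)\le2$.

Let $t_\theta$ be the $s$th smallest of the numbers $q_\theta(X_i)$, and let $T(\theta)$ be the sum of the $s$ smallest. Write $\theta(S)$ for the mean and shape of $S$. Call $S$ a *local minimum* if no exchange of one index lowers $|\Sigma(S)|$. The first lemma is known in substance [Rousseeuw and Van Driessen (1999); Cator and Lopuhaä (2012), Proposition 4.2].

LEMMA 1. *With probability 1 the MCD subset is unique, $(\hat m,\hat V)$ minimizes $T$, and $\min T=sk|\hat\Sigma|^{1/k}$. Moreover, every local minimum $S$ satisfies $q_{\theta(S)}(X_i)<q_{\theta(S)}(X_l)$ for $i\in S$, $l\notin S$.*

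PROOF. The determinants $|\Sigma(S)|$ are distinct nonzero polynomials in the data, which gives uniqueness. By the arithmetic–geometric mean inequality,
$$\sum_{i\in S}q_\theta(X_i)=s\operatorname{tr}(V^{-1}\Sigma(S))+s\,q_\theta(m(S))\ge sk|\Sigma(S)|^{1/k},$$
with equality only at $\theta=\theta(S)$. This proves the statements on $T$. If $q_{\theta(S)}(X_l)\le q_{\theta(S)}(X_i)$, then exchanging $i$ for $l$ does not increase the sum at $\theta(S)$ but changes the mean. The exchange therefore lowers the determinant. □

Let $\omega_k$ be the volume of $B$, let $\lambda$ be Lebesgue measure divided by $\omega_k$, and let $\|\cdot\|_2$ be the norm of $L_2(\lambda)$. We write $\lambda\psi$ for $\int\psi\,d\lambda$, and similarly for other measures. Define
$$\varphi_\theta=c_k(1-q_\theta)_+,\qquad c_k=\Big(\frac{(k+2)(k+4)}8\Big)^{1/2},\qquad a_k=\Big(\frac{k+4}{2k+4}\Big)^{1/2}.$$
From $\int_B\|y\|^jd\lambda=k/(k+j)$ we get
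$$\|\varphi_\theta\|_2=1,\qquad\lambda\varphi_\theta=a_k,\qquad\int\|y\|^2\varphi_\theta\,d\lambda=a_kQ(\theta). \tag{2.1}$$

The volume preserving affine maps act transitively on $\Theta$. Give a tangent vector $v$ at $\theta$ the length $\|c_k(\partial_vq_\theta)1_{E_\theta}\|_2$. At $o$ we have $\partial_vq_o(y)=-2\dot m^Ty-y^T\dot Vy$ for $v=(\dot m,\dot V)$ with $\operatorname{tr}\dot V=0$, so this defines an invariant Riemannian metric. Its distance, exponential map and volume are written $\operatorname{dist}$, $\exp_\theta$ and $d\theta$.

In an orthonormal basis of the tangent space, define the vector $\dot\varphi_\theta$ by $v^T\dot\varphi_\theta=-c_k(\partial_vq_\theta)1_{E_\theta}$. The $d+1$ components of $(\varphi_\theta,\dot\varphi_\theta)$ are uniformly bounded and orthonormal in $L_2(\lambda)$, as one checks at $o$.

LEMMA 2. *The following hold for all $\theta,\theta'\in\Theta$.*

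(i) *If $\theta'=(m',V')=\exp_\theta v$ and $\|v\|\le1$, then*
$$\|\varphi_{\theta'}-\varphi_\theta\|_\infty\le C\|v\|,\qquad\|\varphi_{\theta'}-\varphi_\theta-v^T\dot\varphi_\theta\|_2\le C\|v\|^{3/2},$$
*and $\|m'-m\|^2+\|V'-V\|\le C\|v\|Q(\theta)$. In particular $Q(\theta')\le CQ(\theta)$.*

(ii) *If $\lambda(E_\theta\cap E_{\theta'})\ge\varepsilon>0$, then $E_{\theta'}\subset\{q_\theta\le C\varepsilon^{-2k}\}$.*

(iii) $\|\varphi_{\theta'}-\varphi_\theta\|_2\ge c\min\{\operatorname{dist}(\theta,\theta'),1\}$.

PROOF. The bound on $m'$ and $V'$ follows from $m'=m+V^{1/2}m''$ and $V'=V^{1/2}V''V^{1/2}$, where $(m'',V'')=o+O(\|v\|)$. For the other assertions we may take $\theta=o$ by invariance.

On bounded sets $q_{\theta'}=q_o+\partial_vq_o+O(\|v\|^2)$. Hence the remainder in (i) is $O(\|v\|)$ on a shell of measure $O(\|v\|)$ about the unit sphere, and $O(\|v\|^2)$ on the rest of its bounded support. This gives (i).

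In (ii) the shortest axis of $E_{\theta'}$ is at least $c\varepsilon$. The longest is then at most $C\varepsilon^{1-k}$, and $E_{\theta'}$ meets $B$.

Statement (iii) follows from (i) near $o$ and from (ii) outside a large compact set. In between it follows from the continuity and injectivity of $\theta'\mapsto\varphi_{\theta'}$. □

The Wishart limit comes from the growth of the volume of $\Theta$. Put $\Xi_L(m,V)=(m/L,\ V/((k+4)L^2))$. The following lemma is proved in the Appendix.

LEMMA 3. *There is a $c_*>0$ such that, for every bounded continuous $F$ and with $(Z,W)$ as in* (1.3),
$$\lim_{L\to\infty}L^{-k^2}\int_\Theta F(\Xi_L\theta)\,e^{-Q(\theta)/(2L^2)}\,d\theta=c_*\,\mathbb EF(Z,W).$$

We also need two standard inequalities. Let $\mathcal F$ consist of the sums of at most three functions $\pi_11\{\pi_2\le0,\pi_3\le0\}$, where the $\pi_i$ are polynomials of degree at most 2. Their subgraphs are Boolean combinations of boundedly many quadratic inequalities, so they form a Vapnik–Červonenkis class. Let $\eta$ be either the counting measure of an independent identically distributed sample or a Poisson process. Denote its mean measure, assumed finite, by $s\nu$, and put $\mathbb G\psi=s^{-1/2}(\eta\psi-s\nu\psi)$.

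LEMMA 4. *Let $\psi$ range over a subclass of $\mathcal F$. The constants below depend only on $k$.*

(i) *If $|\psi|\le F$ for all $\psi$, then $\mathbb E\sup|\mathbb G\psi|\le C(\nu F^2)^{1/2}$.*

(ii) *Suppose $|\psi|\le1$ and $\nu\psi^2\le\delta^2\le1$, and that all $\psi$ vanish outside one set of $\nu$-measure at most $A$, where $A\ge1$. Then for $x>0$, with probability at least $1-e^{-x}$,*
$$\sup|\mathbb G\psi|\le C(\delta\ell^{1/2}+\ell s^{-1/2}),\qquad\ell=x+\log(2A/\delta).$$

PROOF. For a sample, (i) is Theorem 2.14.1 of van der Vaart and Wellner (1996). Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), with the indicator of the common support as envelope, bounds $\mathbb E\sup|\mathbb G\psi|$ by the expression in (ii) with $x=0$. If the support has measure below $\delta^2$, use (i) instead. Talagrand's inequality [Bousquet (2002)] shows that the supremum exceeds twice its mean by more than $C(\delta x^{1/2}+xs^{-1/2})$ with probability at most $e^{-x}$.

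These bounds do not involve the sample size. They pass to the Poisson process, which is a total variation limit of samples with the same mean measure once sample points may fall on an extra point where every $\psi$ vanishes. □

**3. Localization and consistency.** From now on $r=r(\gamma)$ and $Y_i=X_i/r$. The measure $\eta$ is the counting measure of the $Y_i$, and $T$ and $t_\theta$ are computed from the $Y_i$. Put $\hat\theta=(\hat m/r,\hat V)$ and $\hat t=t_{\hat\theta}$.

Suppose first that (M) holds and $\gamma\to0$. Then $\gamma=\omega_kp(0)r^k(1+O(r^2))$. The density $g=d\nu/d\lambda$ is $g(y)=g(0)p(ry)/p(0)$, and
$$g(0)=1+O(r^2),\qquad c\min(r^2\|y\|^2,1)\le g(0)-g(y)\le Cr^2\|y\|^2. \tag{3.1}$$
Define
$$\beta=a_kb\,s^{1/2}r^2\sim a_kb\,(\omega_kp(0))^{-2/k}\rho_n^{(k+4)/(2k)}, \tag{3.2}$$
$$D(\theta)=s^{1/2}\lambda\big(\varphi_\theta(g(0)-g)\big),\qquad U(\theta)=\mathbb G\varphi_\theta-D(\theta),$$
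$$e(\theta)=s^{-1/2}\{\eta\varphi_\theta-c_k(s-T(\theta))\}.$$
Then $U-e$ differs from $-c_ks^{-1/2}T$ by a constant, so $\hat\theta$ maximizes $U-e$.

LEMMA 5. *Assume* (M), (1.2) *and $\gamma\to0$.*

(i) *On all of $\Theta$ we have $e\ge0$ and $D\ge c\min(\beta Q,s^{1/2})$. If $\operatorname{dist}(\theta,\theta')\le1$, then*
$$|D(\theta')-D(\theta)|\le C\beta Q(\theta)\operatorname{dist}(\theta,\theta').$$

(ii) *If $R=R_n\ge2$ and $rR\to0$, then uniformly on $\{Q\le R^2\}$,*
$$D=\beta Q(1+o(1)),\qquad t_\theta=1+o_p(1),\qquad T/s=k/(k+2)+o_p(1),$$
$$e=O_p\big(s^{-1/2}(\beta^2R^4+\log R)\big).$$

(iii) $\beta Q(\hat\theta)=O_p\big(\beta+\{\log(2+1/\beta)\}^{1/2}\big)$.

PROOF. The difference between $\sum_i(1-q_\theta(Y_i))_+$ and $s-T(\theta)$ is a sum of $|\eta E_\theta-s|$ terms, each in $[0,|t_\theta-1|]$. Thus
$$0\le e(\theta)\le c_ks^{-1/2}|t_\theta-1|\,|\eta E_\theta-s|. \tag{3.3}$$
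On $E_\theta$ we have $\min(r^2\|y\|^2,1)\ge c\|y\|^2Q^{-1}\min(r^2Q,1)$. With (2.1) and (3.1) this gives the lower bound for $D$. The increment bound follows from (3.1) and Lemma 2(i).

The expansion of $D$ in (ii) follows from (M) and (2.1). Since $\log R=O(\log n)=o(s)$, Lemma 4(ii) and (3.1) give
$$\sup_{Q(\theta)\le R^2,\ 0\le t\le2}\big|s^{-1}\eta\{q_\theta\le t\}-t^{k/2}\big|=O_p\big(r^2R^2+(s^{-1}\log R)^{1/2}\big).$$
The same bound then holds for $|t_\theta-1|$. The rest of (ii) follows from (3.3) and from $T(\theta)=\int_0^{t_\theta}(s-\eta\{q_\theta\le t\})\,dt$.

For (iii), apply Lemma 4(ii) on $\{Q\le2^i\}$ with $x=x_0+i$, for $1\le i\le1+\log_2n$, and on all of $\Theta$ with $A=n/s$. Taking $x_0$ large shows that
$$\sup_\theta\frac{|\mathbb G\varphi_\theta|}{\{\log(2+\min(Q(\theta),n))\}^{1/2}}=O_p(1).$$
Also $U(\hat\theta)\ge U(o)-e(o)\ge-O_p(1+\beta)$, because $\beta=o(s^{1/2})$. With $\hat Q=Q(\hat\theta)$ we obtain
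$$\min(\beta\hat Q,s^{1/2})\le O_p(1)\big(\beta+\{\log(2+\min(\hat Q,n))\}^{1/2}\big).$$
The right side is $o_p(s^{1/2})$, so the minimum on the left is $\beta\hat Q$ with probability tending to 1. Now use $\log(2+\hat Q)\le\log(2+1/\beta)+\beta\hat Q$. □

THEOREM 1. *Assume* (E), (1.2), *$\limsup\gamma<1$ and $\rho_n\to\infty$. Then $(\hat\theta,\hat t)\to(o,1)$ in probability. If also $\liminf\gamma>0$, the same holds uniformly over all local minima.*

PROOF. By passing to subsequences, assume $\gamma\to\gamma_0<1$. If $\gamma_0=0$, then $\beta\to\infty$. By Lemma 5, $Q(\hat\theta)=O_p(1)$, while $(U-e)/\beta\to-Q$ and $t_\theta\to1$ uniformly on compact sets, in probability. This proves the claim.

Let $\gamma_0>0$. Almost surely the empirical distribution of the $X_i$ converges uniformly over slabs and ellipsoids. So do its first and second moments over the ellipsoids inside any fixed ball. Fix such a realization and any sequence of local minima $S$, and put
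$$\Delta(x)=\|\Sigma(S)^{-1/2}(x-m(S))\|.$$
All sufficiently thin slabs have probability below $\gamma_0/2$. Hence $\lambda_{\min}(\Sigma(S))\ge c$ eventually.

Choose $R$ with $\mathbb P(\|X_1\|>R)<\min(\gamma_0,1-\gamma_0)/2$. Eventually $K(0,R)$ contains more than half of the points of $S$, and also a sample point outside $S$. The average of $\Delta^2$ over $S$ is $k$, so $\Delta^2\le2k$ somewhere in $K(0,R)$. By the eigenvalue bound, $\Delta\le A$ on all of $K(0,R)$ for some constant $A$. Lemma 1 now gives $\Delta\le A$ on $S$.

Let $l=\lambda_{\max}(\Sigma(S))$. Since $\Delta(0)\le A$, we have $\|X_i\|\le2Al^{1/2}$ for $i\in S$. Choose $R'$ so that eventually fewer than $s/(8A^2)$ sample points lie outside $K(0,R')$. Then
$$l\le s^{-1}\sum_{i\in S}\|X_i\|^2\le R'^2+l/2 .$$
Thus the ellipsoids $\{\Delta\le\max_{i\in S}\Delta(X_i)\}$ stay in a fixed ball. Any limit $E$ of them has probability $\gamma_0$, and its center and shape are the mean and shape of $\mathbb P(\cdot\mid E)$. Under (E) the only such ellipsoid is $K(0,r(\gamma_0))$ [Butler, Davies and Jhun (1993), Lemma 3]. □

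**4. Central limit theorems above the threshold.** Let $N$ be the traceless part of a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent $N(0,1+\delta_{ij})$ variables. Take $N$ independent of $Z$, and put $\kappa_1(\gamma)=k(k+2)M_4(r)/(4J_4(r)^2)$.

THEOREM 2. *Assume* (E), (1.2), *$\limsup\gamma<1$ and $\rho_n\to\infty$. Then*
$$\big((n/\kappa(\gamma))^{1/2}\hat m,\ (n/\kappa_1(\gamma))^{1/2}(\hat V-I)\big)\Rightarrow(Z,N).$$
*If also $\liminf\gamma>0$, replacing the MCD subset by a local minimum changes the left side by $o_p(1)$, uniformly over all local minima.*

PROOF. Put
$$\psi(z)=(z,\ zz^T-k^{-1}\|z\|^2I),\qquad\Psi_{\theta,t}(y)=\psi(V^{-1/2}(y-m))\,1\{q_\theta(y)\le t\}.$$
Lemma 1 gives $\eta\Psi_{\hat\theta,\hat t}=0$. Both $r$ and the density of $\nu$ are bounded in $n$. Theorem 1 and Lemma 4(ii) therefore yield
$$s^{1/2}\nu\Psi_{\hat\theta,\hat t}=-\mathbb G\Psi_{o,1}+o_p(1). \tag{4.1}$$

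Write $A=V^{1/2}-I$. As $A\to0$ we have $\operatorname{tr}A=O(\|A\|^2)$. Since $\psi$ integrates to zero over spheres,
$$\nu\Psi_{\theta,t}=\frac{r^k}\gamma\int_{\|z\|^2\le t}\psi(z)\big\{f(r^2\|z+m+Az\|^2)-f(r^2\|z\|^2)\big\}\,dz .$$
The expression in braces is $2r^2f'(r^2\|z\|^2)z^T(m+Az)+o(r^2(\|m\|+\|A\|))$, uniformly in $n$ and bounded $z$. For $\zeta$ uniform on the unit sphere,
$$\mathbb E\big[(\zeta\zeta^T-k^{-1}I)\,\zeta^TA\zeta\big]=\frac{2(A-k^{-1}(\operatorname{tr}A)I)}{k(k+2)}.$$
Hence, as $(\theta,t)\to(o,1)$ and uniformly in $n$,
$$\nu\Psi_{\theta,t}=-\Big(\frac{2J_2(r)}{k\gamma}\,m,\ \frac{4J_4(r)}{k(k+2)\gamma r^2}\,A\Big)+o\Big(\frac{r^{k+2}}\gamma(\|m\|+\|A\|)\Big). \tag{4.2}$$
Both coefficients have exact order $r^{k+2}/\gamma$, so the remainder can be absorbed when (4.1) is solved for $(m,A)$.

The two components of $\mathbb G\Psi_{o,1}$ are uncorrelated. Their covariances are those of
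$$\Big(\frac{M_2(r)}{k\gamma r^2}\Big)^{1/2}Z\qquad\text{and}\qquad\Big(\frac{M_4(r)}{k(k+2)\gamma r^4}\Big)^{1/2}N,$$
and the scalar factors stay away from 0 and $\infty$. The summands are $O(s^{-1/2})$, so Lindeberg's theorem applies. The first assertion follows from (4.1), (4.2) and $V-I=2A+A^2$.

If $\liminf\gamma>0$, the same expansion, with the same leading term, holds for any measurable choice of local minimum. Choosing the one with the largest discrepancy proves the second assertion. □

When $\gamma\to1$ the tails of $\mathbb P$ matter. The regular variation assumed next is the usual condition for attraction to a stable law. Finite variance is included in the case $\alpha=2$.

THEOREM 3. *Assume* (E), *$s<n$ and $\gamma\to1$. Let $M_2$ vary regularly at infinity with index $2-\alpha$, where $0<\alpha\le2$. If $\alpha=2$ or $n-s\to\infty$, then $\hat V\to I$ in probability and* (1.1) *holds. Otherwise $\hat m$ is not asymptotically normal.*

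PROOF. Here $r\to\infty$. Put $j=n-s=n\mathbb P(\|Y_1\|>1)$ and $\sigma^2=nM_2(r)/r^2$. By Feller [(1971), Section VIII.9],
$$x^2\,\mathbb P(\|X_1\|>x)/M_2(x)\to(2-\alpha)/\alpha. \tag{4.3}$$
So $h(x)=\mathbb E\min(\|X_1\|^2/x^2,1)$ varies regularly with index $-\alpha$, and $nh(r)=\sigma^2+j=O(\sigma^2)$. Also $r^{-2}=O(\sigma^2/n)$ and $\sigma^2/n\to0$. Suppose first that $\alpha=2$ or $j\to\infty$. Then $\sigma\to\infty$.

*The trimming radius.* Let $y_s$ be the $s$th smallest of the $\|Y_i\|$. For each $\varepsilon>0$ there are $\delta\in(0,1)$ and sequences $x_1<1<x_2$ such that, for large $n$,
$$\mathbb P(x_1\le y_s\le x_2)\ge1-\varepsilon,\qquad n\,\mathbb E\big[\|Y_1\|^2;\,(1-\delta)x_1\le\|Y_1\|\le(1+\delta)x_2\big]\le\varepsilon\sigma^2. \tag{4.4}$$
For $\alpha<2$ take $x_1=1-\delta$ and $x_2=1+\delta$ with $\delta$ small, and use regular variation and $j\to\infty$.

For $\alpha=2$ take $\delta=1/2$. Define $x_1,x_2$ by $n\mathbb P(\|Y_1\|>x_1)=aj$ and $n\mathbb P(\|Y_1\|>x_2)=j/a$, with $a$ a large constant. The inequalities of Chebyshev and Markov give the first part of (4.4). By (4.3),
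$$M_2(rx_2)-M_2(rx_1)\le a^2(rx_2)^2\,\mathbb P(\|X_1\|>rx_2)=o(M_2(rx_2)).$$
Together with slow variation, this gives the second part.

*The shape.* The sum of $\|Y_i\|^2$ over $Y_i\in B$ has mean $\sigma^2$ and variance at most $\sigma^2$. With (4.4) this gives $T(o)\le\sigma^2(1+o_p(1))$. Fix $R$ with $R^\alpha\mathbb E|\zeta_1|^\alpha>2$, where $\zeta$ is uniform on the unit sphere. Using the operator norm, put
$$A=\hat V^{-1/2}\min(1,R/\|\hat V^{-1/2}\|),\qquad z=A\hat m/r.$$
Then
$$\sum_{i=1}^n\min(\|AY_i-z\|^2,1)\le T(\hat\theta)+j\le nh(r)(1+o_p(1)). \tag{4.5}$$
With probability tending to 1, half of the $Y_i$ have norm at most $C/r$. So (4.5) forces $\|z\|^2=O_p(\sigma^2/n)$.

For nonrandom $\|A\|\le R$ and $\|z\|^2\le C\sigma^2/n$, the summands in (4.5) have an envelope $F(y)=\min(C\|y\|^2+C\sigma^2/n,1)$, with $n\mathbb EF(Y_1)^2=O(\sigma^2)$. By Lemma 4(i) the sum is uniformly within $O_p(\sigma)$ of its mean. Translating a symmetric convex set cannot increase its probability under $\mathbb P$ [Anderson (1955)]. The mean is therefore at least its value at $z=0$, which is
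$$n\,\mathbb Eh(r/\|A\zeta\|)=nh(r)\big(\mathbb E\|A\zeta\|^\alpha+o(1)\big),$$
uniformly in $\|A\|\le R$ by regular variation.

Thus the random matrix $A$ satisfies $\mathbb E_\zeta\|A\zeta\|^\alpha\le1+o_p(1)$. By the choice of $R$, we have $A=\hat V^{-1/2}$ with probability tending to 1. When $|A|=1$, the formula for the volume of an ellipsoid gives $\mathbb E\|A\zeta\|^{-k}=1$. Jensen's inequality then gives $\mathbb E\|A\zeta\|^\alpha>1$ unless $A=I$. By compactness, $\hat V\to I$.

*The location.* Let $\hat E=\{q_{\hat\theta}\le\hat t\}$ and $\hat r=r\hat t^{1/2}$. Since $\mathbb P(r\hat E)\to1$, $\hat V\to I$ and $f>0$, we have $\hat r\to\infty$ in probability. For any $\varepsilon>0$, with probability tending to 1, all but a fraction $\varepsilon$ of the retained $X_i$ lie in a fixed ball, and all lie within $2\hat r$ of their mean $\hat m$. It follows that $\|\hat m\|=o_p(\hat r)$.

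Consequently $\hat t^{1/2}/y_s\to1$. For large $n$, with probability at least $1-2\varepsilon$, the set $\hat E\triangle B$ lies in the shell appearing in (4.4). Apply Lemma 4(i) with envelope $\|y\|$ on that shell and 0 elsewhere. Since $\varepsilon$ is arbitrary,
$$s\hat m=r\sum_{i=1}^nY_i1_B(Y_i)+n\int_{r\hat E}x\,d\mathbb P+o_p(r\sigma).$$
The integral over the centered ellipsoid $r\hat E-\hat m$ vanishes. The symmetric difference of the two ellipsoids has volume at most $C\hat r^{k-1}\|\hat m\|$ and lies in $\{\hat r/2\le\|x\|\le2\hat r\}$. So the displayed integral has norm at most $C\hat r^kf(\hat r^2/4)\|\hat m\|$. This is $o_p(\|\hat m\|)$, because monotonicity and integrability give $x^kf(x^2)\to0$.

By Lindeberg's theorem, $k^{1/2}\sigma^{-1}\sum Y_i1_B(Y_i)\Rightarrow Z$. Integration by parts gives $2J_2(r)/k=\gamma-\omega_kr^kf(r^2)\to1$, so $\kappa(\gamma)\sim M_2(r)/k$. This proves (1.1).

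*Necessity.* Let $\alpha<2$ and let $j$ be constant along a subsequence. Then $\sum_1^nY_i$ and $\max\|Y_i\|$ are tight, and hence so is $s\hat m/r$. For $x>1$ consider the event that exactly $j+1$ of the $Y_i$ lie outside $B$, that each of these has first coordinate above $x$, and that the first coordinates of the others have a nonnegative sum. By symmetry and regular variation its probability is eventually at least $cx^{-(j+1)\alpha}$, with $c$ independent of $x$. On this event the first coordinate of $s\hat m/r$ is at least $x-j$, whichever $j$ points are discarded. Every limit law of $s\hat m/r$ thus has a polynomial lower bound on its tail, which excludes asymptotic normality. □

**5. Limit laws at and below the threshold.** Let $\mathbb W$ be the centered Gaussian process on $L_2(\lambda)$ with covariance $\lambda(\psi\psi')$.

THEOREM 4. *Assume* (M) *and $\rho_n\to\rho\in(0,\infty)$, and let $\beta_0$ be the limit of* (3.2). *Then $(\hat m/r,\hat V)$ converges in law to the almost surely unique maximizer $\theta_\infty=(m_\infty,V_\infty)$ of*
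$$\theta\mapsto\mathbb W\varphi_\theta-\beta_0Q(\theta).$$
*The law of $\theta_\infty$ has support $\Theta$, and $\mathbb P(\|m_\infty\|>x)\le Ce^{-cx^4}$. In particular $m_\infty$ is not Gaussian.*

PROOF. The process $\mathbb G\varphi_\theta$ converges weakly on compact sets to a continuous version of $\mathbb W\varphi_\theta$. Indeed, Lindeberg's theorem gives the finite dimensional limits, and Lemmas 2(i) and 4(ii) give equicontinuity. Passing to the limit in Lemma 4(ii) yields, for $R\ge2$,
$$\mathbb P\Big(\sup_{Q\le R^2}|\mathbb W\varphi_\theta|>C(x+\log R)^{1/2}\Big)\le e^{-x}. \tag{5.1}$$
So the limit criterion tends to $-\infty$ as $Q\to\infty$, and it has a maximizer. A continuous Gaussian process on a $\sigma$-compact metric space whose increments have positive variance has almost surely at most one maximizer [Kim and Pollard (1990), Lemma 2.6].

By Lemma 5, $\hat\theta$ is tight and $U-e$ converges to the limit criterion on compact sets. The argmax theorem [van der Vaart and Wellner (1996), Theorem 3.2.2] gives $\hat\theta\Rightarrow\theta_\infty$.

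If $R^2/4<Q(\theta_\infty)\le R^2$, comparison with $o$ shows that the supremum in (5.1) is at least $\beta_0(R^2/4-1)/2$. Summing over dyadic $R$ proves the tail bound.

Finally fix $\theta_1$. By the Cameron–Martin theorem, adding $x\lambda(\varphi_\theta\varphi_{\theta_1})=x(1-\frac12\|\varphi_\theta-\varphi_{\theta_1}\|_2^2)$ to the criterion produces an equivalent law. By Lemma 2(iii) the new maximizer tends to $\theta_1$ as $x\to\infty$. Hence $\theta_1$ lies in the support. □

We now assume (M), (1.2) and $\rho_n\to0$, so that $\beta\to0$. The drift $D$ is then weak, and the maximum is attained at one of many high peaks of the noise. Their typical height $u$ is defined as the largest solution of
$$c_*(2\pi)^{-(d+1)/2}u^{d-1}e^{-u^2/2}L^{k^2}=1,\qquad L=(2u\beta)^{-1/2}. \tag{5.2}$$
Then $u^2\sim k^2\log(1/\beta)$ and $L\to\infty$. Condition (1.2) gives $u^3s^{-1/2}\to0$. Choose $w\to\infty$ with $w\le u$ and $w^2u^3s^{-1/2}\to0$, and put
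$$\Theta_1=\{\beta Q\le wu\},\qquad\Theta_2=\{Q\le16L^2\log u\},$$
$$H(\theta)=u(U(\theta)-u),\qquad H^*=\max_{\Theta_1}H .$$
Let $\Omega=K(0,C(wu/\beta)^{1/2})$, with $C$ so large that $\Omega\supset\{q_\theta\le2\}$ for every $\theta$ within distance 1 of $\Theta_1$. Only such $\theta$ occur below. Since $r^2wu/\beta=O(wus^{-1/2})$,
$$g=1+o(u^{-2})\ \text{ on }\Omega,\qquad\mathbb P(Y_1\in\Omega)\to0,\qquad uD=(1+o(1))\frac Q{2L^2}. \tag{5.3}$$

By Lemma 5, $u\sup_{\Theta_1}e=o_p(1)$. The same lemma gives constants $\varepsilon_n\to0$ such that, with probability tending to 1, the MCD subset lies in $\Omega$ and $\theta^*=\hat\theta$ satisfies
$$\theta^*\in\Theta_1,\qquad H(\theta^*)\ge H^*-\varepsilon_n. \tag{5.4}$$
In general, let $\theta^*$ be the mean and shape of the best $s$ points in $\Omega$ whenever these are defined and satisfy (5.4). Otherwise let $\theta^*$ be a measurably chosen maximizer of $H$ on $\Theta_1$. Then $\theta^*$ always satisfies (5.4), depends only on the points in $\Omega$, and equals $\hat\theta$ with probability tending to 1.

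The total variation distance between a binomial law and the Poisson law with the same mean is at most the success probability [Barbour and Hall (1984)]. In finding the limit law of $\theta^*$ we may therefore take $\eta$ to be a Poisson process on $\Omega$ with mean measure $s\nu$. We do so from here on.

Let $\mathbb P_\theta$ be the law under which $\eta$ is Poisson with mean measure $se^{u\varphi_\theta/\sqrt s}\nu$. Let $\mathbb G_\theta$ be the process $\mathbb G$ recentered under $\mathbb P_\theta$. The log likelihood ratio is
$$\log\frac{d\mathbb P_\theta}{d\mathbb P}=u\mathbb G\varphi_\theta-s\nu\Big(e^{u\varphi_\theta/\sqrt s}-1-\frac{u\varphi_\theta}{\sqrt s}\Big)=H(\theta)+uD(\theta)+\frac{u^2}2+o(1). \tag{5.5}$$
For uniformly bounded $\psi$, (5.3) gives
$$\mathbb G\psi=\mathbb G_\theta\psi+u\lambda(\psi\varphi_\theta)+o(1/u), \tag{5.6}$$
and therefore
$$H(\theta')=u\mathbb G_\theta\varphi_{\theta'}-\tfrac12u^2\|\varphi_{\theta'}-\varphi_\theta\|_2^2-uD(\theta')+o(1). \tag{5.7}$$
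These remainders are nonrandom and uniform. For a fixed real $y$ define
$$A_\theta=\{\operatorname{dist}(\theta^*,\theta)\le1/u,\ H^*>y\},\qquad\Gamma(\theta)=\mathbb E_\theta\big[e^{-H(\theta)};A_\theta\big].$$
If $\operatorname{dist}(\theta,\Theta_1)>1/u$, then $A_\theta$ is empty and we set $\Gamma(\theta)=0$.

LEMMA 6. (i) *For large $n$, $\Gamma(\theta)\le Ce^{-y+C\beta Q(\theta)}$ for all $\theta$.*

(ii) *Suppose that $\mathbb P(H^*\le x)\to G(x)$ at the continuity points of a nondecreasing function $G$. Then, uniformly on $\Theta_2$,*
$$u\,\Gamma(\theta)\to\omega_d(2\pi)^{-(d+1)/2}\int_y^\infty e^{-x}G(x)\,dx .$$

PROOF. Let $\Delta$ be the supremum of $|\mathbb G_\theta(u\varphi_{\theta'}-u\varphi_\theta)|$ over $\operatorname{dist}(\theta,\theta')\le1/u$. By (5.4), (5.7) and Lemma 5(i),
$$-H(\theta)\le1-y+C\beta Q(\theta)+\Delta\qquad\text{on }A_\theta .$$
Lemmas 2(i) and 4(ii) give $\mathbb E_\theta e^{2\Delta}\le C$, which proves (i). By the Cauchy–Schwarz inequality it also follows that, for $\theta\in\Theta_2$, an event of $\mathbb P_\theta$-probability $O(u^{-3})$ contributes only $o(1/u)$ to $\Gamma(\theta)$.

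For (ii) take any sequence $\theta\in\Theta_2$. Then $u\beta Q(\theta)$ and $uD(\theta)$ are $O(\log u)$, and the ball of radius 1 about $\theta$ lies in $\Theta_1$. Call $\theta'\in\Theta_1$ *near* if $\operatorname{dist}(\theta,\theta')\le u^{-5/6}$, *far* if $\lambda(E_\theta\cap E_{\theta'})\le u^{-3}$, and *intermediate* otherwise. By Lemma 2(ii), the ellipsoids of all points that are not far lie in one set of measure at most $u^C$.

We apply Lemma 4(ii) a total of $O(\log u)$ times, always with $x=4\log u$ and $A/\delta\le u^C$. Outside an exceptional event of probability $O(u^{-3})$, each application gives
$$u|\mathbb G_\theta\psi|\le Cu\delta(\log u)^{1/2}+o(1). \tag{5.8}$$
The next three estimates hold outside this event.

*Near points.* Put $\xi=\mathbb G_\theta\dot\varphi_\theta$ and $H_1=H(\theta)+\frac12\|\xi\|^2$. By (5.8), $\|\xi\|=O((\log u)^{1/2})$. Write $\theta'=\exp_\theta(v/u)$ with $\|v\|\le u^{1/6}$. The remainder in Lemma 2(i) has norm $O(u^{-5/4})$, so
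$$u^2\|\varphi_{\theta'}-\varphi_\theta\|_2^2=\|v\|^2+O(u^{-1/12}).$$
Apply (5.8) to that remainder and Lemma 5(i) to the drift. Then (5.7) becomes, uniformly in $v$,
$$H(\theta')=H_1-\tfrac12\|v-\xi\|^2+o(1). \tag{5.9}$$

*Intermediate points.* Here $\delta=\|\varphi_{\theta'}-\varphi_\theta\|_2\ge cu^{-5/6}$ by Lemma 2(iii). Apply (5.8) to $\varphi_{\theta'}-\varphi_\theta$ on each dyadic range of $\delta$. As $D(\theta')\ge0$ and $u\delta\ge cu^{1/6}$,
$$H(\theta')-H(\theta)\le Cu\delta(\log u)^{1/2}-\tfrac12u^2\delta^2+C\log u\le-1. \tag{5.10}$$

*Far points.* Let $H_2$ be the supremum over far $\theta'$ of $H(\theta')-u\mathbb G(\varphi_{\theta'}1_{E_\theta})$. By (5.6), and (5.8) with $\delta=Cu^{-3/2}$, the subtracted term is uniformly $o(1)$. Hence
$$\sup_{\theta'\text{ far}}H(\theta')=H_2+o(1). \tag{5.11}$$

The variable $H_2$ depends only on the points outside $E_\theta$. It is thus independent of $(H(\theta),\xi)$, and it has the same law under $\mathbb P_\theta$ as under $\mathbb P$. Under $\mathbb P$, Lemma 4(ii) shows in the same way that, with probability tending to 1, (5.11) holds and $H\le Cu(\log u)^{1/2}-u^2$ at all points that are not far. Consequently
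$$\mathbb P_\theta(H_2\le x)=\mathbb P(H_2\le x)\to G(x) \tag{5.12}$$
at the continuity points of $G$.

For $|\varepsilon|<1$ let
$$A^\varepsilon=\{\|\xi\|\le1+\varepsilon,\ H_1>\max(H_2,y)-\varepsilon\}.$$
By (5.9)–(5.11), $H^*=\max(H_1,H_2)+o(1)$. If $\theta^*$ is near, then (5.4) forces its coordinate $v$ to be $\xi+o(1)$, and forces $H_1=H^*+o(1)$. If $H_1$ exceeds $H_2$ by a fixed positive amount, then $\theta^*$ must be near. So for fixed $\varepsilon\in(0,1)$ and large $n$,
$$A^{-\varepsilon}\subset A_\theta\subset A^\varepsilon$$
outside the exceptional event. On $A^{\pm\varepsilon}$ we have $H(\theta)\ge y-3$, so the exceptional event is negligible there too.

It remains to evaluate, for $|\varepsilon|<1$,
$$\mathbb E_\theta\big[e^{-H(\theta)};A^\varepsilon\,\big|\,H_2\big]=\int_{y-3}^\infty e^{-x}\,\mathbb P_\theta\big(A^\varepsilon,\ H(\theta)\le x\,\big|\,H_2\big)\,dx. \tag{5.13}$$
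By (5.7), $H(\theta)=u\xi_0-x_0$, where $\xi_0=\mathbb G_\theta\varphi_\theta$ and $x_0=O(\log u)$ is nonrandom. The vector $(\xi_0,\xi)$ is a normalized sum of $s$ independent, identically distributed, centered compound Poisson vectors. These have bounded third moments and covariance $I+o(u^{-2})$. The multivariate Berry–Esseen theorem [Bentkus (2003)] shows that its law differs from the standard normal law by $O(s^{-1/2})+o(u^{-2})=o(1/u)$, uniformly over convex sets.

Given $H_2$, the event on the right of (5.13) is a difference of two nested convex sets in $(\xi_0,\xi)$. Put $z=\max(H_2,y)-\varepsilon$. Uniformly in $H_2$, $u$ times (5.13) is then
$$(2\pi)^{-(d+1)/2}\int_{\|\xi\|\le1+\varepsilon}e^{-\|\xi\|^2/2}\int_{z-\|\xi\|^2/2}^\infty e^{-x-(x+x_0)^2/(2u^2)}\,dx\,d\xi+o(1),$$
which equals $\omega_d(2\pi)^{-(d+1)/2}(1+\varepsilon)^de^{-z}+o(1)$. Finally, by (5.12),
$$\mathbb E_\theta e^{-\max(H_2,y)}=\int_y^\infty e^{-x}\,\mathbb P_\theta(H_2\le x)\,dx\to\int_y^\infty e^{-x}G(x)\,dx .$$
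Letting $\varepsilon\to0$ from both sides proves (ii). □

The main result of this section follows.

THEOREM 5. *Assume* (M), (1.2) *and $\rho_n\to0$. Put*
$$\tau_n=b(k+4)\Big(\frac k{k+2}\,s\log\frac1{\rho_n}\Big)^{1/2}.$$
*Then*
$$\Big(\tau_n^{1/2}\hat m,\ \frac{k+2}{k+4}\,\tau_n\hat\Sigma\Big)\Rightarrow(Z,W),$$
*where $Z\sim N(0,I)$ and $W$ is an independent $k\times k$ standard Wishart matrix with $k-1$ degrees of freedom ($W=0$ if $k=1$).*

PROOF. By Helly's theorem it is enough to work along a subsequence for which the hypothesis of Lemma 6(ii) holds. Given $\eta$, draw $\tilde\theta$ uniformly from the ball of radius $1/u$ about $\theta^*$. All such balls have the same volume, which is asymptotic to $\omega_du^{-d}$. For bounded continuous $F\ge0$, Fubini's theorem and (5.5) give
$$\mathbb E\big[F(\Xi_L\tilde\theta);H^*>y\big]=(1+o(1))\frac{u^de^{-u^2/2}}{\omega_d}\int F(\Xi_L\theta)\,e^{-uD(\theta)}\,\Gamma(\theta)\,d\theta .$$

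Outside $\Theta_2$, (5.3) and Lemma 6(i) give
$$e^{-uD}\Gamma\le Ce^{-Q/(4L^2)}\le Cu^{-2}e^{-Q/(8L^2)}.$$
By Lemma 3 and (5.2), this region contributes $O(1/u)$. On $\Theta_2$ we have $e^{-uD}=e^{-Q/(2L^2)}+o(1)e^{-Q/(4L^2)}$. Lemma 3, Lemma 6(ii) and (5.2) now yield
$$\mathbb E\big[F(\Xi_L\tilde\theta);H^*>y\big]\to\mathbb EF(Z,W)\int_y^\infty e^{-x}G(x)\,dx. \tag{5.14}$$

Taking $F=1$ gives $1-G(y)=\int_y^\infty e^{-x}G(x)\,dx$ at every continuity point, and hence everywhere. Thus $G'(y)=e^{-y}G(y)$ and $G(\infty)=1$, so $G(y)=\exp(-e^{-y})$. In particular $H^*$ is tight. Letting $y\to-\infty$ in (5.14) gives $\Xi_L\tilde\theta\Rightarrow(Z,W)$. By Lemma 2(i), $\Xi_L\theta^*-\Xi_L\tilde\theta\to0$ in probability. Returning to the original sample, we have shown that
$$\Big(\frac{\hat m}{rL},\ \frac{\hat V}{(k+4)L^2}\Big)\Rightarrow(Z,W). \tag{5.15}$$

By Lemmas 1 and 5(ii),
$$\hat\Sigma=\frac{r^2T(\hat\theta)}{ks}\,\hat V=\frac{r^2(1+o_p(1))}{k+2}\,\hat V .$$
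By (3.2), $u^2\sim\frac12k(k+4)\log(1/\rho_n)$. Hence $(rL)^{-2}=2a_kbus^{1/2}\sim\tau_n$, and the theorem follows. □

COROLLARY. *Assume* (E), (1.2) *and $\limsup\gamma<1$.*

(i) *Statement* (1.1) *holds if and only if $\rho_n\to\infty$.*

(ii) *For $k\ge2$, $\hat V\to I$ in probability if and only if $\rho_n\to\infty$.*

(iii) *The estimator $\hat m$ is asymptotically normal if and only if $(\rho_n)$ has no limit point in $(0,\infty)$.*

PROOF. Apply Theorems 2, 4 and 5 along subsequences on which $\rho_n$ converges in $[0,\infty]$. If the limit is $\infty$, all three properties hold. If it is finite and positive, Theorem 4 excludes all three.

If the limit is 0, then $\hat m$ is asymptotically normal by Theorem 5. In this case $\kappa(\gamma)/n$ has order $1/(sr^2)$, so $\tau_n\kappa(\gamma)/n$ has order $u/\beta\to\infty$. The left side of (1.1) therefore tends to 0. For $k\ge2$, (5.15) gives $\|\hat V\|\to\infty$ in probability. □

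EXAMPLE 1. Let $\mathbb P$ be the standard bivariate normal law. The threshold is $n^{2/3}$, and $\kappa(\gamma)=1/\{\gamma+(1-\gamma)\log(1-\gamma)\}$. By Theorems 2 and 3, (1.1) holds for all sequences with $n^{2/3}\ll s<n$. For $s=[n^{1/2}]$, Theorem 5 applies with $\tau_n\sim\frac12(3\log n)^{1/2}n^{1/4}$, and $\frac23\tau_n\hat\Sigma\Rightarrow Z_1Z_1^T$. The MCD ellipse is then a needle with a uniformly distributed direction.

EXAMPLE 2. For the $k$-variate Cauchy law, $f(t)$ is proportional to $(1+t)^{-(k+1)/2}$ and $\alpha=1$. Among sequences satisfying (1.2), statement (1.1) holds if and only if both $s/n^{4/(k+4)}\to\infty$ and $n-s\to\infty$.

## APPENDIX

PROOF OF LEMMA 3. By transitivity, any two invariant smooth measures on $\Theta$ are proportional. One such measure is the product of $dm$ and the measure that assigns to a set of shapes $V$ the Lebesgue measure of the cone $\{tV:0<t\le1\}$. It is invariant because $V\mapsto AVA^T$ has Jacobian $|\det A|^{k+1}$ on symmetric matrices.

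Write $V=O\operatorname{diag}(l_1,\dots,l_k)O^T$, with $l_1>\dots>l_k$ and $l_k=(l_1\cdots l_{k-1})^{-1}$. In terms of eigenvalues $x_i$, Lebesgue measure on symmetric matrices is proportional to $\prod_{i<j}|x_i-x_j|\,dx\,dO$, where $dO$ is Haar measure. The substitution $x_i=tl_i$ has $dx=kt^{k-1}dt\prod_{i<k}dl_i/l_i$. Integrating over $t$ gives
$$d\theta=c\prod_{i<k}\Big(1-\frac{l_k}{l_i}\Big)\prod_{i<j<k}(l_i-l_j)\;dm\,dl_1\cdots dl_{k-1}\,dO .$$

Now put $m=Lz$ and $l_i=(k+4)L^2w_i$. This produces the power $k+2(k-1)+(k-1)(k-2)=k^2$ of $L$, and $Q/L^2=\|z\|^2+\sum_1^kw_i$. For fixed $w_1>\dots>w_{k-1}>0$ we have $w_k\to0$ as $L\to\infty$. The first product lies in $[0,1]$ and tends to 1. By dominated convergence, the limit in the lemma is a constant times the integral of $F(z,\,O\operatorname{diag}(w_1,\dots,w_{k-1},0)O^T)$ against
$$e^{-\|z\|^2/2}\prod_{i<k}e^{-w_i/2}\prod_{i<j<k}(w_i-w_j)\;dz\,dw_1\cdots dw_{k-1}\,dO .$$

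The matrix $W$ is orthogonally invariant. Its nonzero eigenvalues are those of the matrix $(Z_i^TZ_j)$, which is a $(k-1)\times(k-1)$ Wishart matrix with $k$ degrees of freedom. Their joint density is proportional to $\prod e^{-w_i/2}\prod_{i<j}(w_i-w_j)$ [Muirhead (1982), Section 3.2]. This identifies the limit. For $k=1$ all the products are empty. □
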